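# Simplex Symmetry and Minimax Geometric Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertices of a Dirichlet Simplex Nest can be located geometrically because relabeling them leaves the latent distribution unchanged. We determine how much statistical information this symmetry carries on its own. Let the weights on $K\ge10$ vertices have an arbitrary unknown exchangeable law whose departure from spherical symmetry is $\delta$. From $n$ observations with adversarial perturbations of relative size $\sigma$, the minimax error for the vertex directions in normalized trace norm is $(\sqrt{K/n}+\sigma)/\delta$. This holds up to logarithmic factors, a tail parameter, and an $O(1/K)$ term that disappears at high accuracy. Nearly linear sample sizes therefore suffice without separability, independence, a parametric prior or a nonvanishing cumulant. The proof rests on a geometric theorem: one fixed rotation, alternated with permutations, connects any two directions in a number of steps logarithmic in the dimension.

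## 1. Introduction

An admixture model describes each observation as a noisy convex combination of a few archetypes, so fitting it amounts to locating the vertices of a simplex. Topic models (Blei et al., 2003) are the best known example. When some observations are nearly pure, the vertices are visible in the convex hull of the data. When all observations are heavily mixed, the information has to come from the distribution of the weights.

Yurochkin, Guha, Sun and Nguyen (2019) introduced the Dirichlet Simplex Nest (DSN) for this second situation. Their VLAD algorithm whitens the data, clusters them, and extends rays through the cluster centers. They single out the symmetric Dirichlet assumption as a limitation. Their argument for the directions of the rays, however, appeals to just one feature of that distribution, its invariance under permutations.

Suppose this invariance is all that is known. How many observations are then needed, and how much noise can be tolerated? The weight law is now a nonparametric object in $K-1$ dimensions, and its moments of any fixed order may say nothing about the vertices. It is not evident that polynomially many observations suffice.

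We show that nearly linearly many do. Our main contribution is an inverse bound whose constant is polylogarithmic in $K$ and which holds for every nonspherical exchangeable law. It yields an estimator with error of order $(\sqrt{K/n}+\sigma)/\delta$, and we prove a corresponding lower bound in all four parameters. The rate $\sqrt{K/n}$ is the one known for independent component analysis (ICA) under kurtosis assumptions. We also recover every individual vertex direction from a nearly linear sample, and remove the noise term for Gaussian kernels. These results concern information; the estimators are not claimed to run in polynomial time.

Section 2 sets up the model and reviews earlier work. Section 3 develops the geometry and the estimator. Section 4 states the error bounds, Section 5 gives examples, and Section 6 discusses what remains open. The theorems are proved in Supplement A.

## 2. Exchangeable Simplex Nest

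Fix $K\ge10$ and put $d=K-1$. Let $B$ have affinely independent columns $\beta_1,\dots,\beta_K\in\mathbb R^D$. Draw $\theta_1,\dots,\theta_n$ independently from an unknown exchangeable law on $\Delta^{K-1}$ that is not a point mass, and observe $x_i=B\theta_i+e_i$. The perturbations $e_i$ are arbitrary and may depend on the whole sample. They can represent a DSN kernel or a departure from exchangeability.

Let $V=\mathbf 1^\perp\subset\mathbb R^K$, with orthogonal projector $P$, and let $G$ be the group of coordinate permutations. Elements of the orthogonal group $O(V)$ are extended to $\mathbb R^K$ by fixing $\mathbf 1$. The columns $v_1,\dots,v_K$ of $U=\sqrt{K/d}\,P$ are unit vectors with mutual inner products $-1/d$. Exchangeability gives $\operatorname{Cov}\theta=s^2P$ for some $s>0$. With $\xi=P\theta/s$, $A=sB|_V$ and $c_0=B\mathbf 1/K$,

$$x_i=c_0+A\xi_i+e_i,\qquad \beta_k=c_0+\gamma Av_k,\qquad \gamma=\sqrt{d/K}/s .$$

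The law $\nu$ of $\xi$ is centered, has identity covariance on $V$, and is $G$-invariant. We call any such law *standard*. The upper bounds below hold for all standard laws, bounded or not.

For a unit vector $u\in V$, let $\nu_u$ be the law of $\langle u,\xi\rangle$. Write $W_p$ for Wasserstein distance and $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*$ for the operator, Frobenius and trace norms. Three quantities govern the problem:

$$\delta=\sup_{\|u\|=\|z\|=1}W_1(\nu_u,\nu_z),\qquad \sigma=\|A^\dagger\|\,\Big\|\frac1n\sum_ie_ie_i^T\Big\|^{1/2},\qquad \kappa=\frac1d\,\mathbb E\max_{i\le n}\|\xi_i\|^2 .$$

The *asphericity* $\delta\le2$ vanishes exactly when $\nu$ is rotation invariant, in which case the vertex directions cannot be identified. We assume $\delta>0$. The tail parameter $\kappa$ is $O(\log^2(en))$ for log-concave laws. The letters $c,C$ denote positive absolute constants.

An estimate $\hat A$ is assessed through $T=A^\dagger\hat A$ by the loss

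$$\mathcal L(T)=\frac1K\min_Q\|TU-UQ\|_* ,$$

where $Q$ ranges over signed permutation matrices, as in ICA. We write $\mathcal L_\pm$ when $Q$ is restricted to $\pm G$. If $\|T\|\le2$, the mean squared error of the $K$ matched directions is at most $4\mathcal L(T)$.

**Relation to existing models.** Symmetric Dirichlet weights give the DSN analyzed by Yurochkin et al. Third moments suffice to learn Dirichlet admixtures (Anandkumar et al., 2012) and uniform simplices (Anderson et al., 2013). Najafi et al. (2021) and Saberi et al. (2025) obtain sample bounds of order at least $K^2$ for uniform weights, under the more demanding total variation loss. Inverse bounds are a standard tool for such models (Nguyen, 2015; Do et al., 2025; Chakraborty and Nguyen, 2026), usually with the dimension held fixed.

**Relation to NMF and ICA.** Separable nonnegative matrix factorization (Donoho and Stodden, 2003) requires pure points. Bhattacharyya and Kannan (2020) allow spectrally bounded perturbations, a noise model we adopt, but need nearly pure points and a noise level inverse polynomial in $K$. For ICA, Auddy and Yuan (2023) prove the minimax rate $\sqrt{d/n}$ for the worst column. They assume independence, more than eight moments, and excess kurtoses bounded away from zero. Mesters and Zwiernik (2024) and Ribot et al. (2025) weaken independence under a genericity condition on a cumulant tensor.

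**Geometric inference.** After whitening, a second exchangeable representation of the data would make $\nu$ invariant under a rotated copy of $G$. The theory of reflection groups describes when this can happen exactly (Eaton and Perlman, 1977; see also Li and Whitney, 1996). That qualitative fact is classical and gives no rate. Estimation requires a version for approximate invariance, with control of the dimension.

## 3. Inference of the Exchangeable Simplex Nest

### 3.1. Geometry of Two Regular Simplices

A *word in $g$* is a product of letters from $G\cup\{g,g^{-1}\}$. A law that is $G$-invariant and nearly $g$-invariant is nearly invariant under short words. We show that short words already connect all directions. The starting point is the qualitative statement.

**Lemma 1.** *If $h\in O(V)\setminus\pm G$, then $G$ and $hGh^{-1}$ generate a dense subgroup of $O(V)$.*

*Proof.* The group is irreducible and generated by reflections. Eaton and Perlman (1977) proved that every infinite group of this kind is dense.

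Suppose it is finite. Its rank is $d\ge9$, so its type is $A_d$, $B_d$ or $D_d$ (Humphreys, 1990). The last two map to $S_d$ with a 2-group as kernel. They cannot contain $S_K$, which has no nontrivial normal 2-subgroup and is larger than $S_d$. Hence the group equals $G$, and $h$ normalizes $G$. All automorphisms of $S_K$ are inner, so Schur's lemma gives $h\in\pm G$. ∎

Next we need a measure of the distance between two regular simplices that behaves well under products. For unit $u$, put $q(u)=\sum_k\langle v_k,u\rangle^4$. Its spherical mean is $\bar q=3K/(d(d+2))\le3/d$, and $q(v_1)=1+d^{-3}$. Define

$$r(u)=\frac{q(u)-\bar q}{q(v_1)-\bar q},\qquad \lambda(g)=\frac1K\sum_kr(gv_k)=\lambda(g^{-1}).$$

Let $\operatorname{dist}(u)$ be the distance from $u$ to $\{\pm v_1,\dots,\pm v_K\}$. Distinct points of this set are at least $4/3$ apart.

**Lemma 2.** *For unit $u\in V$, $g\in O(V)$ and uniformly random $w\in G$,*

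$$-5/K\le r(u)\le1-\tfrac18\operatorname{dist}(u)^2,\qquad \mathbb E\,r(gwu)=\lambda(g)r(u).$$

*Consequently $\mathbb E\lambda(gwh)=\lambda(g)\lambda(h)$ for all $h\in O(V)$.*

*Proof.* First, $r\ge-\bar q/(1-\bar q)\ge-3/(K-4)\ge-5/K$.

For the upper bound put $t_k=\langle v_k,u\rangle$, so that $\sum t_k=0$ and $\sum t_k^2=K/d$. We may assume $t_1=\max_k|t_k|$. Then $\operatorname{dist}(u)^2=2(1-t_1)$, and every $t_k\ge-\sqrt{K/(2d)}>-1+2/d$. The polynomial

$$p(t)=(t+1/d)^2(1-t)(t+1-2/d)$$

is therefore nonnegative at each $t_k$. It has leading term $-t^4$ and no cubic term, so $\sum_kp(t_k)=q(v_1)-q(u)$. If $t_1\ge1/2$, this sum is at least $p(t_1)\ge(1-t_1)/4$. Otherwise $q(u)\le5/18$ and the sum exceeds $1/2$. The bound follows because $q(v_1)-\bar q\le1$.

Finally, the $G$-invariant quartic forms on $V$ are spanned by $q$ and $\|u\|^4$. The function $u\mapsto\mathbb E\,r(gwu)$ is the restriction of such a form and has spherical mean zero. It is thus a multiple of $r$, and evaluation at $v_1$ gives the multiple. ∎

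Write $\operatorname{emp}(y)$ for the empirical distribution of the coordinates of $y\in\mathbb R^K$. Then

$$W_2(\operatorname{emp}y,\operatorname{emp}y')=K^{-1/2}\min_{w\in G}\|wy-y'\|. \tag{1}$$

If $\zeta$ has independent coordinates from a law $\rho$ with fourth moment $m$, then

$$\mathbb EW_2^2(\operatorname{emp}\zeta,\rho)\le Cm^{1/2}K^{-1/3}. \tag{2}$$

Indeed, with $F$ the distribution function of $\rho$, we have $\mathbb EW_1\le K^{-1/2}\int\sqrt{F(1-F)}\le Cm^{1/4}K^{-1/2}$. Also $\mathbb EW_4^4\le16m$. Hölder's inequality for the quantile coupling gives (2).

**Lemma 3.** *For each $t>0$ there is $L(t)$, independent of $K$, with the following property. If $\lambda(h)\le1/K$ and $u,z\in V$ are unit vectors, some word in $h$ of length at most $L(t)$ sends $u$ to within $t$ of $z$.*

*Proof.* For fixed $K$, the admissible triples $(h,u,z)$ form a compact set with $h\notin\pm G$. By Lemma 1, each triple has a word that works throughout a neighborhood of it. A finite subcover bounds the length. It remains to treat an arbitrary sequence of triples with $K\to\infty$.

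By Lemma 2, some $w\in G$ makes $u'=hwu$ satisfy $r(u')\le5/K$. Thus $\rho=\operatorname{emp}(\sqrt Ku')$ has mean zero, variance one and fourth moment at most $C$. The entries of $h$ are $h_{jk}=\frac dK\langle v_j,hv_k\rangle+\frac1K$. Hence $\sum_{j,k}h_{jk}^4\le C$, and $\sum_{j,k}|h_{jk}|^3\le C\sqrt K$ by Cauchy–Schwarz.

Let $\zeta\sim\rho^{\otimes K}$. Taylor expansion of each factor of the characteristic function gives

$$\big|\mathbb Ee^{i\langle a,\zeta\rangle}-e^{-\|a\|^2/2}\big|\le C\sum_k|a_k|^3 .$$

Apply this to multiples of the rows of $h$ and of their pairwise differences. The rows are orthonormal, so for each real $b$,

$$\mathbb E\Big|\frac1K\sum_je^{ib(h\zeta)_j}-e^{-b^2/2}\Big|^2\le\frac{C|b|^3}{\sqrt K}+\frac1K .$$

Also $\|h\zeta\|^2/K=\|\zeta\|^2/K\to1$ in probability. Therefore $\operatorname{emp}(h\zeta)\to N(0,1)$ in $W_2$, in probability.

By (1) and (2), for large $K$ some $w'\in G$ brings $\operatorname{emp}(\sqrt K\,hw'hwu)$ within $t/2$ of $N(0,1)$ in $W_2$. Do the same for $z$, match the two resulting vectors by (1), and undo the word applied to $z$. This uses nine letters. ∎

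**Proposition 1.** *Let $\lambda(g)<1$ and $0<\tau\le1$. Any unit vector of $V$ can be sent to within $\tau$ of any other by a word in $g$ of length at most*

$$\frac{C\log K\,\log^7(e/\tau)}{1-\lambda(g)} .$$

The refinement below is the Solovay–Kitaev commutator argument (see Dawson and Nielsen, 2006). That argument normally starts from a net of the whole group. Here it is run on reflections alone, so a net of the sphere suffices, and Lemma 3 supplies one uniformly in $K$.

*Proof.* By Lemma 2, the expectation of $\lambda(gw_1g\cdots w_{j-1}g)$ over independent uniform permutations is $\lambda(g)^j$. Hence some word $h$ of length at most $C\log K/(1-\lambda(g))$ has $\lambda(h)\le1/K$. From now on, lengths refer to words in $h$.

Let $H_a=I-2aa^T$, and let $\mathcal R_L$ be the set of unit $a\in V$ for which $H_a$ has length at most $L$. We claim that if $\mathcal R_L$ is $t$-dense in the sphere, with $t\le1$, then $\mathcal R_{17L}$ is $C_0t^{3/2}$-dense, for an absolute $C_0\ge1$.

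Given a unit $z$, choose $a\in\mathcal R_L$ within $t$ of it. Take orthonormal $a,b,b'\in V$ with $z=a\cos\phi+b\sin\phi$ and $0\le\phi\le2t$. Put

$$X=\sqrt\phi\,(bb'^T-b'b^T),\qquad Y=\sqrt\phi\,(b'a^T-ab'^T),$$

so that $[X,Y]a=\phi b$. Each of $e^X$ and $e^Y$ is a plane rotation, hence a product of two reflections. Since $\|H_a-H_{a'}\|\le2\|a-a'\|$, there are words $g_1=I+X+O(t)$ and $g_2=I+Y+O(t)$ of length at most $2L$. All errors here are in operator norm, with absolute constants. Their commutator is

$$g_3=g_1g_2g_1^{-1}g_2^{-1}=I+(g_1g_2-g_2g_1)g_1^{-1}g_2^{-1}=I+[X,Y]+O(t^{3/2}).$$

Thus $g_3a=z+O(t^{3/2})$, and $H_{g_3a}=g_3H_ag_3^{-1}$ has length at most $17L$. This proves the claim.

A transposition is a reflection. Conjugating it by the words of Lemma 3 shows that $\mathcal R_{L_0}$ is $(eC_0^2)^{-1}$-dense for an absolute $L_0$. By the claim, $\mathcal R_{17^jL_0}$ is $\exp(-1.5^j)$-dense. As $17<1.5^7$, every reflection is within $\tau$ of a word of length at most $C\log^7(e/\tau)$. Any two distinct unit vectors are exchanged by a reflection. ∎

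The factor $\log K$ is necessary. If $g$ is block diagonal with blocks of size three, each letter at most triples the support of a vector.

### 3.2. The Minimum Asymmetry Algorithm

For laws on $V$, define the max-sliced distance and the *asymmetry* by

$$\mathsf D(\nu,\nu')=\sup_{\|u\|=1}W_1(\nu_u,\nu'_u),\qquad \operatorname{as}(\nu')=\max_{w\in G}\mathsf D(\nu',w\nu').$$

The following minimum distance estimator keeps the whitening step of VLAD and replaces its clustering step.

**Algorithm 1.**

1. Compute the sample mean $\hat c_0$ and the matrix $X$ with columns $(x_i-\hat c_0)/\sqrt n$.
2. Let the rows of $Y$ be the top $d$ right singular vectors of $X$. Identify $\mathbb R^d$ isometrically with $V$.
3. Let $y_1,\dots,y_n$ be the columns of $\sqrt nY$, and let $\nu_n$ be their empirical law.
4. Choose $\hat O\in O(V)$ minimizing $\operatorname{as}(\hat O^T\nu_n)$.
5. Return $\hat A=XY^T\hat O$.

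### 3.3. The Extension Parameter

Exchangeability cannot determine $\gamma$ or its sign. Dilating the simplex about its center, while contracting the weights accordingly, leaves the data unchanged. This one scalar has to come from additional information. For $\mathrm{Dir}_K(\alpha)$ weights it is $\gamma=\sqrt{d(K\alpha+1)}$.

## 4. Inverse Bound and Minimax Estimation Error

Put $\Lambda(\delta)=\log^2K\,\log^7(6/\delta)$. Call a linear map $T$ on $V$ *$\epsilon$-accurate* if

$$\mathcal L(T)\le\epsilon+5/K,\qquad\text{and also}\quad\mathcal L_\pm(T)\le\epsilon\quad\text{when }\epsilon\le K^{-2}.$$

Changing $T$ by $\eta$ in operator norm increases $\epsilon$ by at most $\eta$.

**Theorem 1 (inverse bound).** *Let $\nu$ be standard with asphericity $\delta>0$. Every $O\in O(V)$ is $\epsilon$-accurate and satisfies $\min_Q\|OU-UQ\|_F^2\le K\epsilon$, where*

$$\epsilon=\frac{C\Lambda(\delta)}{\delta}\operatorname{as}(O^T\nu).$$

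For every $G$-invariant $\nu'$ we have $\operatorname{as}(O^T\nu)\le2\mathsf D(\nu,O\nu')$. Two whitened nests with close one-dimensional marginals therefore have close vertex directions, whatever their weight laws.

**Theorem 2 (upper bound).** *Let*

$$\eta=\sqrt{\frac{\kappa K\log K}{n}}+\sigma,\qquad \epsilon=\frac{C\Lambda(\delta)}{\delta}\,\eta .$$

*With probability at least $0.99$, for all perturbations with $\epsilon\le1$, Algorithm 1 makes $A^\dagger\hat A$ $\epsilon$-accurate. The component of $\hat A$ orthogonal to the range of $A$ has norm at most $\sigma/\|A^\dagger\|$.*

The algorithm needs no knowledge of $\nu,\delta,\kappa$ or $\sigma$. For a kernel with conditional covariance at most $\epsilon_0I$, we have $\limsup_n\sigma\le\|A^\dagger\|\sqrt{\epsilon_0}$ almost surely. The corresponding noise term in Theorem 2 of Yurochkin et al. is of order $\epsilon_0^{1/6}$.

**Theorem 3 (lower bound).** *For $n\ge1$, $0<\delta\le c$ and $\sigma_0\ge0$, there is an exchangeable law on $\Delta^{K-1}$ with asphericity at least $\delta$ and $\kappa\le C\log(en)$ for which the following holds. For every estimator, even one that knows this law, there are $A\in O(V)$ and perturbations with $\sigma\le\sigma_0$ such that*

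$$\mathbb P\Big\{\mathcal L(A^\dagger\hat A)\ge c\min\Big(1,\frac{\sqrt{K/n}+\sigma_0}{\delta}\Big)\Big\}\ge\frac13 .$$

On this class the two bounds agree up to logarithms when $\epsilon\ge1/K$ and when $\epsilon\le K^{-2}$. In between, the term $5/K$ accounts for unresolved signs of individual vertices.

The trace norm allows a few directions to be missed. Under a fourth moment bound, these can be found as well.

**Theorem 4 (every vertex).** *Given $\delta_0,\epsilon,M>0$, there is $c_1>0$, independent of $K$, with the following property. Suppose $\delta\ge\delta_0$, $\mathbb E\langle v_1,\xi\rangle^4\le M$ and $\eta\log^2K\le c_1$. Then an estimator using only the data and $K,\delta_0,\epsilon,M$ returns $\hat a_1,\dots,\hat a_K\in\mathbb R^D$ such that, with probability at least $0.9$ and after relabeling,*

$$\max_k\min_\pm\|A^\dagger\hat a_k\pm v_k\|\le\epsilon .$$

The noise term in Theorem 3 concerns adversarial perturbations. For the Gaussian kernel it can be removed at every noise level.

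**Theorem 5 (Gaussian kernel).** *Let $e_i\sim N(0,s_0^2I_D)$ be independent of each other and of the weights. Suppose $s_0>0$ and a bound $\sigma_0\ge s_0\|A^\dagger\|$ are known. Let $\delta'$ be the asphericity of $(\xi+2\sigma_0Z)/\sqrt{1+4\sigma_0^2}$, where $Z$ is an independent standard Gaussian on $V$. From $2n$ observations one can make $A^\dagger\hat A$ $\epsilon$-accurate with probability at least $0.9$, provided that*

$$\epsilon=\frac{C\Lambda(\delta')(1+\sigma_0^2)}{\delta'}\sqrt{\frac{(\kappa K+D+\log n)\log D}{n}}\le1 .$$

Here $\delta'>0$, because the Gaussian characteristic function is radial and never vanishes.

## 5. Examples

**Nonseparable Dirichlet weights.** Let $\theta\sim\mathrm{Dir}_K(\alpha)$ with $\alpha\ge1$. The law is log-concave, so $\langle v_1,\xi\rangle$ has uniformly exponential tails. Its third moment is

$$\frac{2(d-1)\sqrt{K\alpha+1}}{\sqrt d\,(K\alpha+2)}\ge\frac c{\sqrt\alpha}.$$

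Test $\nu_{v_1}$ against $\nu_{-v_1}$ with the cube function, clipping its argument at $\pm C\log(2\alpha)$. This gives $\delta\ge c\alpha^{-1/2}/\log^2(2\alpha)$. Up to logarithms, $\epsilon$-accuracy is thus achieved with $K\alpha/\epsilon^2$ observations and tolerates perturbations of level $\epsilon/\sqrt\alpha$.

**Uninformative moments.** Fix $m\ge2$. Let $\zeta$ have independent coordinates from a finitely supported law that matches the first $m$ Gaussian moments. Put $\theta=\mathbf 1/K+sP\zeta$ with $s$ small. All moments of $\xi$ up to order $m$ are rotation invariant.

As $K\to\infty$, however, $\nu_{v_1}$ tends to the discrete law, while $\nu_u$ tends to $N(0,1)$ whenever $\|u\|_\infty\to0$. Thus $\delta$ stays bounded below, and $\kappa$ and the fourth moment stay bounded above. Theorem 4 recovers every direction to fixed accuracy from $O_m(K\log^5K)$ noiseless observations.

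## 6. Summary and Discussion

Permutation symmetry alone lets the vertex directions be estimated at nearly the rate available under independence. The weight law enters through its asphericity and a tail parameter. The tolerable noise level decreases only polylogarithmically with the number of vertices.

The range $K\ge10$ cannot be extended to $K=9$. The standardized uniform law on the roots of $E_8$ is nonspherical, and its symmetry group strictly contains $\pm S_9$, so Theorem 1 fails for it.

Several questions remain. Theorem 4 gives nearly linear sample size for the worst vertex, but no sharp dependence on $\epsilon$ or $\delta$. Asymmetric weights and non-Gaussian kernels are covered only through $\sigma$. Finally, the low-degree lower bounds of Auddy and Yuan for ICA suggest that efficient algorithms need more than linearly many observations.

## A. Proofs of Theorems

### A.1. Proof of Theorem 1

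Steps 1 and 2 bound the mean squared displacement of the vertices. Steps 3 and 4 upgrade this to the trace norm by applying the same bound to powers of a commutator.

**Step 1: Approximate invariance.** The function $\ell(g)=\mathsf D(\nu,g\nu)$ is subadditive, invariant under inversion and zero on $G$. Isotropy gives $W_1(\nu_u,\nu_z)\le\|u-z\|$.

Apply Proposition 1 with $\tau=\delta/2$ to two directions attaining $\delta$. If the word has length $L$, then $\delta\le L\ell(g)+\delta/2$. Hence

$$1-\lambda(g)\le M_0\,\ell(g),\qquad M_0=C\delta^{-1}\log K\,\log^7(6/\delta).$$

Put $x=M_0\operatorname{as}(O^T\nu)=M_0\max_{w\in G}\ell(OwO^T)$. Suppose $g$ is a product of $j$ elements of $OGO^T$ and any number of elements of $G$. By Lemma 2,

$$1-\lambda(g)\le jx,\qquad\sum_k\operatorname{dist}(gv_k)^2\le8Kjx. \tag{3}$$

**Step 2: Matching.** Averaging (3) over $g=OwO^T$ gives $1-\lambda(O)^2\le x$. Since $\lambda(O)\ge-1/2$, we obtain $\sum_k\operatorname{dist}(Ov_k)^2\le16Kx$.

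Match each $Ov_k$ with $\operatorname{dist}(Ov_k)\le1/2$ to its nearest point $\pm v_j$. No index $j$ is used twice, by the separation $4/3$. Match the remaining vectors to the unused indices, choosing signs so that each squared error is at most $2\le8\operatorname{dist}(Ov_k)^2$. Replacing $O$ by $Ow$ changes neither the hypothesis nor the conclusion. We may therefore assume that, for a diagonal sign matrix $J$,

$$E=OU-UJ\quad\text{satisfies}\quad\|E\|_F^2\le128Kx. \tag{4}$$

If $J$ has $K_+\ge1$ positive and $K_-\ge1$ negative entries, then $\|E\mathbf 1\|^2=4K_+K_-/d\ge4$. Consequently

$$J=\pm I\quad\text{whenever}\quad x<1/(32K^2). \tag{5}$$

**Step 3: Rotation angles.** Let $w\in G$ commute with $J$, and put $g=OwO^Tw^{-1}$. The matrices $g-I$ and $Ow-wO$ have the same singular values, and $(Ow-wO)U=Ew-wE$. Thus $\|g-I\|_F^2\le CKx$.

Write the eigenvalues of $g$ on $V$ as $e^{i\phi}$ with $|\phi|\le\pi$, and let $\mu_k$ be the spectral measure of $v_k$. Then $\sum_k\mu_k$ is $K/d$ times the counting measure of the angles. For integers $N\ge1$, define

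$$m_k(N)=\int\min(1,N^2\phi^2)\,d\mu_k(\phi).$$

We have

$$\max_{1\le j\le N}\|g^jv_k-v_k\|^2\le4m_k(N),\qquad\frac1N\sum_{j=1}^N\|g^jv_k-v_k\|^2\ge c\,m_k(N).$$

Both follow by integrating bounds on $|e^{ij\phi}-1|^2$. For the second, sum the geometric series when $N|\phi|\ge2\pi$, and otherwise keep only the terms with $j|\phi|\le\pi$.

If $m_k(N)\le1/16$, then $\operatorname{dist}(g^jv_k)=\|g^jv_k-v_k\|$ for all $j\le N$. Hence (3) gives

$$\sum_{k:\,m_k(N)\le1/16}m_k(N)\le CKNx. \tag{6}$$

Now let $N$ be a power of two, and consider the indices with $m_k(N)>1/16$. At most $CKx$ of them have $m_k(1)>1/16$, by the Frobenius bound. Since $m_k(2N')\le4m_k(N')$, each of the others has $1/64<m_k(N')\le1/16$ for some power of two $N'<N$. By (6), each $N'$ accounts for at most $CKN'x$ indices. Summing over $N'$ and using $m_k\le1$ gives $\sum_km_k(N)\le CKNx$.

Thus at most $CKNx$ angles have modulus at least $1/N$. It follows that the $j$th largest modulus is at most $CKx/j$. Summing over $j$,

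$$\|Ow-wO\|_*\le CKx\log K. \tag{7}$$

**Step 4: Averaging.** Let $\bar O$ be the average of $wOw^{-1}$ over the permutations commuting with $J$. By (7), $\|O-\bar O\|_*\le CKx\log K$.

Let $V_\pm=\{y\in V:Jy=\pm y\}$, with projectors $P_\pm$. Each nonzero $V_\pm$ is an absolutely irreducible representation of this subgroup and occurs once in $V$. So $\bar O$ acts on it by a scalar $a_\pm$. Taking traces, and using $EP_\pm=\sqrt{K/d}\,(O\mp I)P_\pm$,

$$|a_\pm\mp1|\dim V_\pm=\tfrac12\|(O\mp I)P_\pm\|_F^2\le CKx .$$

Therefore $\|EP_\pm\|_*\le CKx\log K$.

The orthogonal complement of $V_+\oplus V_-$ in $\mathbb R^K$ is spanned by $\mathbf 1$ and $J\mathbf 1$. It contributes at most $2\|E\|\le5$ to $\|E\|_*$, and nothing when $J=\pm I$. With (4) and (5), this proves the theorem for $\epsilon=Cx\log K$. ∎

### A.2. Proof of Theorem 2

**Step 1: Sampling error.** We use Rudelson's inequality in the following form (Vershynin, 2012, Theorem 5.48). For independent isotropic vectors $z_i$ in dimension $p\ge2$,

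$$\mathbb E\Big\|\frac1n\sum_iz_iz_i^T-I\Big\|\le C(a+a^2),\qquad a^2=\frac{\log p}{n}\,\mathbb E\max_i\|z_i\|^2. \tag{8}$$

Let $S=\frac1n\sum_i\xi_i\xi_i^T$ and $R=\max_i\|\xi_i\|$, and let $\tilde\nu_n$ be the empirical law of the $\xi_i$. By Kantorovich duality, $\mathsf D(\tilde\nu_n,\nu)$ is the supremum of the empirical process over the functions $\psi(\langle u,\cdot\rangle)$, with $u$ a unit vector, $\psi$ 1-Lipschitz and $\psi(0)=0$.

In $L^2(\tilde\nu_n)$ this class has radius at most $b=\|S\|^{1/2}\le R$. Its log covering number at scale $t\le b$ is at most $CR/t+d\log(Cb/t)$. Symmetrization and Dudley's entropy integral give

$$\mathbb E\,\mathsf D(\tilde\nu_n,\nu)\le Cn^{-1/2}\,\mathbb E(R+b\sqrt d).$$

The sample mean satisfies $\mathbb E\|\bar\xi\|^2=d/n$. By (8) and Markov's inequality, with probability at least $0.99$,

$$\|\bar\xi\|+\|S-I\|+\mathsf D(\tilde\nu_n,\nu)\le C\sqrt{\kappa K\log K/n}\le C\eta .$$

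We work on this event. The assumption $\epsilon\le1$ makes $\eta$ smaller than a suitable absolute constant.

**Step 2: Whitening.** Let $\Xi$ have columns $(\xi_i-\bar\xi)/\sqrt n$. Then $X=A\Xi+N$ with $\|N\|\le\sigma/\|A^\dagger\|$. Since $A\Xi$ has rank at most $d$, we have $\|X(I-Y^TY)\|\le\|N\|$. Multiplying by $A^\dagger$ gives $\|\Xi-\Xi Y^TY\|\le2\sigma$.

The singular values of $\Xi Y^T$ are therefore within $C\eta$ of one. Its orthogonal polar factor $O_0$ satisfies

$$\|\Xi-O_0Y\|\le C\eta,\qquad\|A^\dagger XY^T-O_0\|\le C\eta. \tag{9}$$

Coupling the observations by their index gives $\mathsf D(O_0\nu_n,\nu)\le C\eta$.

**Step 3: Minimum asymmetry.** Asymmetry is 2-Lipschitz for $\mathsf D$, so $\operatorname{as}(\hat O^T\nu_n)\le\operatorname{as}(O_0\nu_n)\le C\eta$. For $O=O_0\hat O$ it follows that

$$\operatorname{as}(O^T\nu)\le C\eta,\qquad\|A^\dagger\hat A-O\|\le C\eta. \tag{10}$$

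Theorem 1 gives the first assertion. The second follows from $(I-AA^\dagger)\hat A=(I-AA^\dagger)NY^T\hat O$. ∎

### A.3. Proof of Theorem 3

**Step 1: The weight law.** Let $Z\sim N(0,I_K)$ and $\zeta=Z+af(Z)$. Here $f$ is a fixed smooth, odd, compactly supported function, applied coordinatewise, and $a>0$ is small. Take $u=(1,-1,0,\dots)/\sqrt2$ and $z=(1,1,-1,-1,0,\dots)/2$.

The difference $\mathbb E\cos\langle u,\zeta\rangle-\mathbb E\cos\langle z,\zeta\rangle$ is a smooth function of $a$ that does not depend on $K$. It vanishes at $a=0$, with derivative

$$\mathbb E\Big[f(Z_1)\big(2e^{-3/8}\sin(Z_1/2)-\sqrt2\,e^{-1/4}\sin(Z_1/\sqrt2)\big)\Big].$$

Choose $f$ so that this is nonzero. The two marginals of $P\zeta$ are then at least $ca$ apart in $W_1$.

Put $a=C\delta$ and $\xi=b\,P\zeta\,\mathbf 1\{\|P\zeta\|\le R\}$, where $b\in[1/2,2]$ normalizes the covariance. Choose $R$ so large that the asphericity is at least $\delta$ and $n\,\mathbb P(\|P\zeta\|>R)\le0.01$. For small $s$, the vector $\theta=\mathbf 1/K+s\xi$ lies in the simplex. Since $\|\xi\|\le C\|Z\|$, we have $\kappa\le C\log(en)$.

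**Step 2: Separation.** Suppose $O,O'\in O(V)$ are within $t\le1/8$ of $I$ in operator norm, and $\|O-O'\|_*\ge c_2Kt$ for an absolute $c_2>0$. Let a signed permutation $Q$ differ from $I$ in $j$ columns. The triangle inequality gives $\|OU-O'UQ\|_*\ge c_2Kt-2j$.

Now pair $OU-O'UQ$ with the matrix that retains only those $j$ columns of $U$. That matrix has norm at most $\sqrt{10/9}$, and each column contributes at least $1-1/9-2t$. So the trace norm is also at least $j/2$. Combining the two bounds,

$$\min_Q\|OU-O'UQ\|_*\ge c_2Kt/5 .$$

No estimate can therefore have loss below $c_2t/10$ for both $A=O$ and $A=O'$.

**Step 3: The sampling term.** Consider a skew-symmetric Gaussian matrix on $V$ with entry variance $1/(Cd)$. It has operator norm at most one with probability at least $1/2$. For small $c$, any Frobenius ball of radius $c\sqrt K$ has probability at most $(C'c)^{d(d-1)/2}\le e^{-K^2}/2$. Hence there are at least $e^{K^2}$ skew-symmetric matrices $X_j$ of norm at most one with

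$$\|X_j-X_l\|_*\ge\tfrac12\|X_j-X_l\|_F^2\ge cK\qquad(j\ne l).$$

Put $O_j=e^{tX_j}$ with $t\le1/8$. The exponential series gives $\|O_j-O_l\|_*\ge(2-e^t)\,t\,\|X_j-X_l\|_*$, so Step 2 applies.

Relative to the standard Gaussian, $\zeta$ has density $\exp\sum_k\psi(y_k)$, where $\psi$ is even and $\|\psi''\|_\infty\le Ca$. For small $a$ this law is uniformly log-concave. The Bakry–Émery logarithmic Sobolev inequality bounds relative entropy by a constant times relative Fisher information, so

$$\mathrm{KL}(O_j\zeta\,\|\,\zeta)\le C\,\mathbb E\|O_j\psi'(\zeta)-\psi'(O_j\zeta)\|^2\le Ca^2t^2K .$$

The map $\zeta\mapsto\xi$ commutes with $O(V)$, so the same bound holds for $\xi$. Take $t=c\min(1,\sqrt{K/n}/\delta)$ and no perturbations. The divergences for $n$ observations are at most $K^2/4$. By Fano's inequality, for some $j$ the loss is at least $ct$ with probability at least $1/2$.

**Step 4: The perturbation term.** By Step 3 we may assume $n\ge K$. Take $\lfloor K/3\rfloor$ disjoint triples of coordinates, and let $O$ rotate each triple by the angle $t$ about $(1,1,1)$. Step 2 applies to $O$ and $I$.

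The vector $\zeta'=Z+aOf(O^TZ)$ has the law of $O\zeta$. The blocks of $\zeta'-\zeta$ are independent and symmetric, and each is bounded by $Cat$ times the norm of its Gaussian triple. Thus $\zeta'-\zeta$ has sub-Gaussian norm at most $Cat$. By the usual net argument, the matrix of $n$ independent copies has operator norm at most $Cat\sqrt n$ with probability at least $0.99$.

For $t=c\min(1,\sigma_0/\delta)$, a perturbation of level at most $\sigma_0$ thus converts the sample under $A=I$ into an unperturbed sample under $A=O$. This fails with probability at most $0.03$, including the truncation events, and on failure we use no perturbation. The two data laws are within $0.03$ in total variation. Under one of them, the loss is at least $ct$ with probability at least $1/3$. Taking the larger of the bounds in Steps 3 and 4 finishes the proof. ∎

### A.4. Proof of Theorem 4

For bounded $K$, take $\hat a_k=\hat Av_k$ and use (10) with Theorem 1. It remains to treat $K\ge K_0(\delta_0,\epsilon,M)$, and we may assume $\epsilon\le1/4$. Below, $o(1)$ tends to zero uniformly as $K_0\to\infty$ and $c_1\to0$.

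We compare sampling with and without replacement, in the spirit of Diaconis and Freedman (1980), and use a Fourier distance of the kind studied by Gabetta et al. (1995).

**Step 1: Conditioning on the coordinates.** Let $\rho=\operatorname{emp}(\xi)$, with characteristic function $\varphi$ and fourth moment $m$. This random law has mean zero, and $\mathbb Em\le M$. Put

$$g_t(y)=e^{-t^2\|y\|^2/(2K)},\qquad\Gamma(t)=\frac{\varphi(t)-g_t(\xi)}{t^3},\qquad\Gamma^*=\sup_{t>0}|\Gamma(t)| .$$

Given $\rho$, draw $\zeta\sim\rho^{\otimes K}$ and arrange the coordinates of $\xi$ in the same order as those of $\zeta$, breaking ties at random. This coupling is exchangeable and preserves the law of $\xi$. By (2), every unit $a\in V$ satisfies $\mathbb E\langle a,\xi-\zeta\rangle^2\le\mathbb E\|\xi-\zeta\|^2/d=o(1)$.

Telescoping the product $\prod_k\varphi(ta_k)$ against $\prod_kg_{ta_k}(\xi)$, and using $\sum_k|a_k|^3\le\|a\|_\infty$, gives for $t>0$

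$$\big|\mathbb E[e^{it\langle a,\xi\rangle}\mid\rho]-g_t(\xi)\big|\le t^3\|a\|_\infty\Gamma^*+tR_a,\qquad\sup_a\mathbb ER_a=o(1). \tag{11}$$

It follows that $\mathbb E\Gamma^*\ge c_3$ for large $K$, where $c_3>0$ depends only on $\delta_0$ and $M$. Otherwise, along some sequence, the characteristic functions of any two marginals would differ by $o(1)$ at each point. These marginals have unit variance, so their $W_1$ distance would tend to zero, contradicting $\delta\ge\delta_0$.

**Step 2: A contrast for one direction.** Fix $\omega>0$. Taylor's formula shows that $\Gamma$ is $Cm$-Lipschitz, and $|\Gamma(t)|\le2/t^3$. So there is a finite set $\mathcal T\subset(0,\infty)$, depending only on $\omega$ and $M$, with $\mathbb E\max_{\mathcal T}|\Gamma|\ge\mathbb E\Gamma^*-\omega$.

For $h\in\mathbb C^{\mathcal T}$, let $p(h)$ maximize $\operatorname{Re}\sum_tp_th_t-\omega\sum_t|p_t|^2$ subject to $\sum_t|p_t|\le1$. The map $p$ is Lipschitz, and $\operatorname{Re}\sum_tp_t(h)h_t\ge\max_t|h_t|-\omega$. For a sign vector $b\in\{\pm1\}^K$, define

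$$h^b_t(y)=t^{-3}\Big(\frac1K\sum_ke^{itb_ky_k}-g_t(y)\Big),\qquad F_{a,b}(y)=\operatorname{Re}\sum_{t\in\mathcal T}p_t(h^b(y))\,\frac{e^{it\langle a,y\rangle}-g_t(y)}{t^3}.$$

Given $\rho$, each $h_t^b(\xi)$ is a linear permutation statistic with variance at most $t^{-6}/d$. Replacing $h^b(\xi)$ by its conditional mean therefore changes $\mathbb EF_{a,b}(\xi)$ by $o(1)$. Call the result $\Psi_b(a)$. It is $G$-invariant in $a$. From (11) and the identity $h^{\mathbf 1}(\xi)=\Gamma|_{\mathcal T}$,

$$\Psi_b(a)\le\|a\|_\infty\,\mathbb E\Gamma^*+o(1),\qquad\Psi_{\mathbf 1}(v_1)\ge\mathbb E\Gamma^*-2\omega-o(1). \tag{12}$$

**Step 3: The empirical contrast.** Run Algorithm 1, put $z_i=\hat O^Ty_i$, and let $\hat\Psi_b(a)=\frac1n\sum_iF_{a,b}(z_i)$. By (9), (10) and the Frobenius bound of Theorem 1, there is a signed permutation $Q$ with

$$\sup_{\|a\|=1}\frac1n\sum_i\langle a,z_i-O^T\xi_i\rangle^2=o(1),\qquad\frac1{nK}\sum_i\|z_i-Q^T\xi_i\|^2=o(1).$$

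The functions $h^b$ and $g_t$ are Lipschitz in $y/\sqrt K$. Moreover, $h^b(Q^Ty)=h^{b'}(y)$ for a bijection $b\mapsto b'$. Hence $\hat\Psi_b(a)=\frac1n\sum_iF_{Oa,b'}(\xi_i)+o(1)$.

The functions $F_{a,b}$ are uniformly bounded, and their empirical means are uniformly Lipschitz in $a$ because $\|S\|\le2$. Apply Hoeffding's inequality to the $2^K$ sign vectors and to a net of the sphere of fixed small mesh, which has $e^{O(K)}$ points. Since $n/K\to\infty$, with overall probability at least $0.9$,

$$\sup_{a,b}|\hat\Psi_b(a)-\Psi_{b'}(Oa)|\le\omega .$$

**Step 4: Reading off the vertices.** Let $(a^*,b^*)$ maximize $\hat\Psi$. Let $\mathcal N$ be the set of unit $a\in V$ with $\hat\Psi_{b^*}(a)\ge\hat\Psi_{b^*}(a^*)-2\omega$.

By (12), every $a\in\mathcal N$ has $\|Oa\|_\infty\ge1-C\omega/c_3$. For small enough $\omega$ this gives $\operatorname{dist}(Oa)\le\epsilon/2$. By invariance, $\mathcal N$ contains $O^TwOa^*$ for every $w\in G$, so all $K$ directions occur. A maximal subset of $\mathcal N$ with pairwise $|\langle a,a'\rangle|\le1/2$ thus has exactly one element for each direction. Return its images under $\hat A$ and apply (10). ∎

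### A.5. Proof of Theorem 5

The idea is to add noise until the whitened noise is isotropic, which restores the symmetry.

**Step 1: A pilot estimate.** Let $\Sigma=AA^T+s_0^2I$, and let $\hat\Sigma$ be the sample covariance of the first $n$ observations. By (8), with probability at least $0.99$,

$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\eta_0=C\sqrt{(\kappa K+D+\log n)\log D/n}.$$

Put $\eta_1=(1+\sigma_0^2)\eta_0$, which is small because $\epsilon\le1$. Let $A_1A_1^T$ be the part of $\hat\Sigma-s_0^2I$ belonging to its top $d$ eigenvalues, with $A_1:V\to\mathbb R^D$, and put $L=A_1^\dagger$. These eigenvalues are at least $(1-\eta_1)/\|A^\dagger\|^2$, so $s_0\|L\|\le2\sigma_0$.

We have $(\hat\Sigma-s_0^2I)L^T=A_1$ and $LA_1=I$. Both $\|L\Sigma^{1/2}\|^2$ and $\|A^\dagger\Sigma^{1/2}\|^2$ are at most $C(1+\sigma_0^2)$. Replacing $\hat\Sigma$ by $\Sigma$ therefore gives

$$\|LA(LA)^T-I\|\le C\eta_1,\qquad\|A^\dagger A_1-(LA)^T\|\le C\eta_1 .$$

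Thus $LA=O+O(\eta_1)$ and $A^\dagger A_1=O^T+O(\eta_1)$ for some orthogonal matrix $O$.

**Step 2: Restoring symmetry.** Condition on the first half of the sample. For each remaining observation, add to $Lx_i$ an independent Gaussian vector with covariance $4\sigma_0^2I-s_0^2LL^T\succeq0$. The result has the form

$$Lc_0+O(\xi_i+2\sigma_0Z_i)+(LA-O)\xi_i ,$$

with independent standard Gaussian vectors $Z_i$ on $V$. This is the model of Theorem 2 with matrix $bO$, where $b=\sqrt{1+4\sigma_0^2}$, and with asphericity $\delta'$. Its tail parameter is at most $C(\kappa+K^{-1}\log n)$. By (8), its perturbation level is at most $C\eta_1$ with probability at least $0.99$.

Let $\hat A'$ be the output of Algorithm 1 on these vectors, and return $\hat A=A_1\hat A'/b$. Then $\|A^\dagger\hat A-(bO)^{-1}\hat A'\|\le C\eta_1$, and Theorem 2 completes the proof. ∎
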